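# On the Price of Restricting Opinion Intervals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Best Interval Approximation (BIA) assigns an interval to each vertex of a signed graph, aiming to explain positive edges by overlap and negative edges by disjointness. Practical methods search among simple structures only, such as clusterings, a few fixed intervals, or the output of pruning. In this paper, we determine what such restrictions cost in the worst case over all, not necessarily complete, signed graphs. We consider every hereditary class of interval graphs that contains the complete and the edgeless graphs. First, we show that the fraction of the optimum retained by such a class takes exactly eight values, and we give a criterion that decides which one applies. Second, we obtain a large gap: a class that omits even one interval graph retains at most $(\sqrt5-1)/2\approx0.618$. Nested intervals attain this bound, whereas unit intervals retain exactly $4/7$. Finally, we prove that relaxed pruning, run to completion with the best possible removal order, has worst-case ratio exactly $(\sqrt5-1)/2$.

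**Keywords:** Best Interval Approximation · Signed graphs · Interval graphs · Hereditary classes · Graph pruning · Ramsey theory

## 1 Introduction

Signed graphs record which members of a social network agree and which are in conflict. Correlation Clustering [2] explains such data by disjoint groups. Blohm, Chen, Gionis and Neumann [3] proposed a richer explanation, in which each person has a range of acceptable opinions and conflicts arise between disjoint ranges.

*Problem 1 (Best Interval Approximation [3]).* Given a signed graph $G=(V,E^+\cup E^-)$, find an assignment $\mathcal I$ of intervals $I_v\subseteq\mathbb R$ to the vertices that maximises
$$\mathsf{agree}(G,\mathcal I)=\big|\{uv\in E^+: I_u\cap I_v\ne\emptyset\}\big|+\big|\{uv\in E^-: I_u\cap I_v=\emptyset\}\big|.$$

Existing algorithms use only part of this freedom. The heuristics of [3] fix a small set of intervals in advance. The *relaxed pruning* of [4] repeatedly removes a vertex and gives it an interval that contains, or avoids, all intervals of the remaining subproblem. Together with the two pruning rules in its inner loop, this builds *nested* intervals. Run to completion, it is guaranteed half of the optimum. Could a better removal order come close to the optimum? More generally, how much is lost when some configurations of intervals are ruled out?

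We answer both questions exactly. We call a hereditary class of interval graphs a *model* if it contains the two trivial solutions, namely all complete and all edgeless graphs. Its *retention* is the fraction of the optimum that it achieves on the worst signed graph. Our results are as follows.

- The retention of a model is one of eight numbers:
$$\tfrac12,\quad \tfrac47,\quad 2-\sqrt2,\quad \tfrac{9+\sqrt5}{19},\quad 0.59416\ldots,\quad 0.59444\ldots,\quad \tfrac{\sqrt5-1}{2},\quad 1.$$
All eight occur, and we characterise the models that attain each of them.
- Forbidding a single interval graph, however large, lowers the retention from $1$ to at most $(\sqrt5-1)/2$. Thus, in the worst case, no proper model is better than nested intervals.
- With the best removal order and all four pruning rules of [4], relaxed pruning run to completion has worst-case ratio exactly $(\sqrt5-1)/2$.

These results concern expressiveness. Our lower bounds transform a given assignment, so they do not by themselves give an approximation algorithm for BIA.

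We state the classification in Section 3, with lower bounds in Section 3.1, upper bounds in Section 3.2 and examples in Section 3.3. Section 4 treats pruning. The appendices contain all proofs that are only sketched in the main text.

## 2 Background

In this section, we fix notation, recall the pruning rules and discuss earlier work.

### 2.1 Preliminaries

We write $n=|V|$, $E=E^+\cup E^-$, $[k]=\{1,\dots,k\}$ and
$$\gamma=\frac{\sqrt5-1}{2},\qquad\text{so that}\qquad \gamma^2=1-\gamma .$$
Intervals are closed. Every interval graph has a representation $I_v=[\ell_v,r_v]$ whose $2n$ endpoints are distinct and lie in $(0,1)$. We allow single points as intervals, since they can be thickened without changing the graph.

A class of graphs is *hereditary* if it is closed under isomorphism and induced subgraphs. We use three hereditary classes of interval graphs.

- A *threshold graph* [6] is built by adding vertices one at a time, each either dominating or isolated at the moment it is added. We write $\mathcal T$ for this class.
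- A *nested*, or trivially perfect, graph [8] is represented by intervals any two of which are disjoint or contained in one another. This class $\mathcal N$ is closed under disjoint unions and under adding a dominating vertex. It contains $\mathcal T$ and omits the path on four vertices.
- An *$m$-centre graph* is represented by intervals $[c_v-w_v,c_v+w_v]$ with centres $c_v\in[m]$ and radii $0<w_v<1$. Thus $u$ and $v$ are adjacent exactly if $c_u=c_v$, or if $|c_u-c_v|=1$ and $w_u+w_v\ge1$. We write $\mathcal Q_m$ for this class. Note that $\mathcal Q_1$ consists of the complete graphs.

### 2.2 Best Interval Approximation and Pruning

Agreement depends only on the intersection graph $H$ of an assignment, so we also write $\mathsf{agree}(G,H)$. Let $\mathsf{OPT}(G)$ be its maximum over all interval graphs on $V$, and let $\mathsf{OPT}_{\mathcal C}(G)$ be its maximum over the graphs in a model $\mathcal C$. The retention of $\mathcal C$ is
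$$\rho(\mathcal C)=\inf_{G:\,E\neq\emptyset}\ \frac{\mathsf{OPT}_{\mathcal C}(G)}{\mathsf{OPT}(G)}.$$
The trivial solutions show that $\rho(\mathcal C)\ge1/2$.

The four pruning rules of [4] simplify a connected instance at no cost:

1. **(i)** delete a vertex without negative edges;
2. **(ii)** delete a cut whose edges are all negative;
3. **(iii)** split at a cut vertex $v$ into the graphs $G[C\cup\{v\}]$, where $C$ ranges over the components of $G-v$;
4. **(iv)** delete a cut with at most two edges, all positive.

Relaxed pruning also allows a *paid removal* of a vertex $v$, at cost $\min\{\deg^+(v),\deg^-(v)\}$ in the current subproblem. After each deletion, the connected components become separate subproblems.

### 2.3 Related Work

On complete signed graphs, a constant number of distinct intervals achieves $(1-\varepsilon)\mathsf{OPT}$ [4]. DeHaan and Lee [7] show that deleting an $\varepsilon$-fraction of the edges of an interval graph leaves a graph of bounded rank-width. In both results, the pairs that count are weighted uniformly. Here, the signed graph chooses which pairs count. For this setting, we are not aware of an earlier lower bound above $1/2$ for any proper model.

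Discrete jumps are familiar from the growth rates of hereditary classes [17], and edit distances to such classes are studied in [1]. For Maximum Acyclic Subgraph, there are almost acyclic digraphs on which orderings with boundedly many levels gain almost nothing over $1/2$ [5,9]. The smallest of our eight values is an analogue of this fact.

The closest work in method is by Makarychev [10]. He uses Ramsey's theorem to reduce random transformations of a linear order to order-invariant ones, classifies those, and applies them to ordering constraint satisfaction. Our upper bounds follow the same general plan, but each vertex carries two positions and the output must lie in a prescribed class.

We also adapt several classical ideas, and prove the versions that we need. Lemma 2 combines convex Ramsey arguments [12] with the second-moment argument for spreadable sequences [16]. Lemma 4 is a canonical ordering theorem of the kind that goes back to Leeb (see [14]). Lemma 5 uses the symmetrisation of Motzkin and Straus [13].

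## 3 Classifying the Models

For a model $\mathcal C$, let $m(\mathcal C)$ be the largest $m\le6$ with $\mathcal Q_m\subseteq\mathcal C$. Let $\zeta\approx1.6278$ be the unique positive root of $3z^4+6z^3-6z^2-16z-5$, and let $\eta=2\cos(2\pi/7)\approx1.2470$. Table 1 defines numbers $z_m$ and $\lambda_m$, and with them
$$\rho_m=\frac{2+2z_m+\lambda_m}{4+3z_m}.\tag{1}$$

**Table 1:** The six values below $\gamma$.

| $m$ | $z_m$ | $\lambda_m$ | $\rho_m$ |
|---|---|---|---|
| 1 | $0$ | $0$ | $1/2$ |
| 2 | $1$ | $0$ | $4/7\approx0.57143$ |
| 3 | $\sqrt2$ | $0$ | $2-\sqrt2\approx0.58579$ |
| 4 | $(1+\sqrt5)/2$ | $0$ | $(9+\sqrt5)/19\approx0.59137$ |
| 5 | $\zeta$ | $\zeta(3-\zeta^2)/(5\zeta^2+8\zeta-1)$ | $\approx0.59416$ |
| 6 | $\eta$ | $(2-\eta)/7$ | $(16+13\eta)/(28+21\eta)\approx0.59444$ |

**Theorem 1 (Classification).** *Let $\mathcal C$ be a hereditary class of interval graphs that contains all complete and all edgeless graphs. Then*
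$$\rho(\mathcal C)=\begin{cases}1&\text{if $\mathcal C$ contains every interval graph,}\\ \gamma&\text{if $\mathcal C$ contains $\mathcal T$ but not every interval graph,}\\ \rho_{m(\mathcal C)}&\text{if $\mathcal C$ does not contain $\mathcal T$.}\end{cases}$$

The first case is immediate. The other two follow from Propositions 1 and 2 below.

### 3.1 Rounding into a Model

For $x\in\mathbb R^m$, let $S(x)=\sum_i x_i^2$ and $T(x)=\sum_{i<m}x_ix_{i+1}$. Both directions of Theorem 1 use the following calculation.

**Lemma 1.** *Let $m\in[6]$.*

*(a) Every probability vector $y\in\mathbb R^m$ satisfies $2T(y)-z_mS(y)\le\lambda_m$.*

*(b) Some probability vector $x\in\mathbb R^m$ satisfies $2S(x)+3T(x)\ge1$ and $\dfrac{S(x)+2T(x)}{2S(x)+3T(x)}=\rho_m$.*

*Proof (sketch).* The form in (a) has at most one positive eigenvalue, so an explicit stationary point certifies its maximum. The same point gives (b). Appendix A contains the full proof.

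**Proposition 1 (Rounding).** *Let $\mathcal I$ be an interval assignment.*

*(a) There is a random threshold graph in which each pair of vertices keeps its relation under $\mathcal I$ with probability $\gamma$.*

*(b) For $m\in[6]$, there is a random graph, always edgeless or in $\mathcal Q_m$, in which each pair keeps its relation with probability $\rho_m$.*

*Proof.* Assume that all endpoints are distinct and lie in $(0,1)$.

(a) Independently for each $v$, replace $I_v$ by the point $\{\ell_v\}$ with probability $\gamma$, and by $[0,r_v]$ otherwise. Sort the new intervals by right endpoint. A point meets none of its predecessors and an interval $[0,r_v]$ meets all of them, so we obtain a threshold graph.

An overlapping pair still overlaps unless both vertices become points. It is therefore preserved with probability $1-\gamma^2=\gamma$. A disjoint pair with $r_u<\ell_v$ stays disjoint exactly if $v$ becomes a point, which has probability $\gamma$.

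(b) Draw the centres $c_v$ independently from the vector $x$ of Lemma 1(b), and abbreviate $S=S(x)$ and $T=T(x)$. Put $w_v=r_v$ if $c_v$ is odd, and $w_v=1-\ell_v$ if $c_v$ is even. If $c_u$ is odd and $|c_u-c_v|=1$, then $u$ and $v$ become adjacent exactly if $\ell_v\le r_u$.

For an overlapping pair, both $\ell_v\le r_u$ and $\ell_u\le r_v$ hold. For a disjoint pair, exactly one holds. Hence the former is adjacent with probability $S+2T$, and the latter with probability $S+T$. Output this graph with probability $1/(2S+3T)$, and the edgeless graph otherwise. Each relation is then preserved with probability $(S+2T)/(2S+3T)=\rho_m$. $\square$

Applied to an optimal assignment, Proposition 1 gives the lower bounds of Theorem 1 by linearity of expectation.

### 3.2 Matching Hard Instances

The roundings above are optimal, even on dense instances whose edges can all be satisfied.

**Proposition 2 (Hard instances).** *Let $\mathcal C$ be a model that omits some interval graph. Put $\rho^*=\gamma$ if $\mathcal T\subseteq\mathcal C$, and $\rho^*=\rho_{m(\mathcal C)}$ otherwise. For every $\varepsilon>0$, there are $\delta>0$ and arbitrarily large signed graphs $G$ with*
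$$|E|\ge\delta n^2,\qquad \mathsf{OPT}(G)=|E|,\qquad \mathsf{OPT}_{\mathcal C}(G)\le(\rho^*+\varepsilon)|E|.$$

*Proof (sketch).* The vertices are the intervals $[a,b]$ with endpoints in $[N]$. For $a<b<c<d$, we join $[a,c]$ and $[b,d]$ positively, and $[a,b]$ and $[c,d]$ negatively. For suitable weights, Ramsey's theorem reduces any solution to one with finitely many vertex types, in which each new endpoint is governed by one original endpoint.

A type that keeps both endpoints on a common scale would generate every small interval graph, which $\mathcal C$ forbids. The value of the remaining types is a quadratic form. Symmetrisation reduces it to one of the two constructions in Proposition 1. Appendix B contains the full proof.

### 3.3 Examples

**Corollary 1.** *All eight values occur. Moreover, the following models have the stated retention.*

| Model | Retention |
|---|---|
| Clusterings; at most $k$ distinct intervals, for fixed $k$, with the edgeless graphs added | $1/2$ |
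| Unit intervals | $4/7$ |
| Intervals with lengths in $[1,R]$, for fixed $R>1$ | $\rho_6$ |
| Threshold graphs; nested intervals; at most $k$ distinct lengths, for fixed $k\ge2$ | $\gamma$ |

*Proof.* Consider $\mathcal Q_m$ together with the edgeless graphs. The graph formed by one edge and $m$ isolated vertices lies in $\mathcal T\cap\mathcal Q_{m+1}$. It does not lie in $\mathcal Q_m$, whose members are covered by $m$ cliques. So this model has retention $\rho_m$.

Both $\mathcal T$ and $\mathcal Q_2$ contain connected graphs with arbitrarily many distinct closed neighbourhoods. This gives the first row.

A 2-centre representation becomes one with equal lengths if we extend its intervals outwards to length $2$. The claw lies in $\mathcal T\cap\mathcal Q_3$ and is not a unit interval graph. This gives the second row.

Replacing each radius $w$ by $\frac12+\theta(w-\frac12)$, for small $\theta>0$, preserves a 6-centre graph and makes the lengths almost equal. Large stars are threshold graphs that cannot be represented with lengths in $[1,R]$. This gives the third row.

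Finally, a threshold graph can be represented by long intervals of one length and tiny intervals of another. To see that $k$ lengths do not give all interval graphs, start with one vertex, and repeatedly take three disjoint copies and add a dominating vertex. The middle copy lies strictly inside the new interval, so each step forces a further length. The classes $\mathcal T$ and $\mathcal N$ omit the path on four vertices. $\square$

Thus lengths in $[1,1.01]$ retain more than unit lengths, but exactly as much as lengths in $[1,10^6]$.

## 4 The Limit of Relaxed Pruning

A *run* starts from the components of $G$ and applies rules (i)–(iv) and paid removals, in any order, until no edge remains. Its *value* is $|E|$ minus the total cost. Let $\mathsf{PR}(G)$ be the largest value of a run. The greedy algorithm of [4] with threshold $\alpha=1/2$ performs one particular run.

**Theorem 2.** *Every signed graph satisfies $\mathsf{PR}(G)\ge\gamma\,\mathsf{OPT}(G)$. For every $\varepsilon>0$, there is a signed graph with $\mathsf{OPT}(G)=|E|>0$ and $\mathsf{PR}(G)\le(\gamma+\varepsilon)|E|$.*

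*Proof (sketch).* The threshold graph of Proposition 1 supplies a removal order. Conversely, every run can be turned into a nested solution at the loss of $O(n\log n)$ edges. This loss is negligible on the instances of Proposition 2. Appendix C contains the full proof.

Hence no rule for choosing the next vertex, whatever its running time, can guarantee more than $\gamma$. A better guarantee requires further operations, such as passing residual graphs to another solver.

## 5 Conclusion

We determined the worst-case retention of every hereditary class of interval graphs that contains the two trivial solutions. There are eight values, and none lies strictly between $(\sqrt5-1)/2$ and $1$. The former is also the exact limit of relaxed pruning.

Two questions remain. Our hard instances come from Ramsey's theorem and are very large, and we do not know how quickly the ratios approach their limits as $n$ grows. They are also not complete, and it would be interesting to find the corresponding values for complete signed graphs.

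## References

1. Alon, N., Stav, U.: What is the furthest graph from a hereditary property? Random Struct. Algorithms **33**(1), 87–104 (2008)
2. Bansal, N., Blum, A., Chawla, S.: Correlation clustering. Mach. Learn. **56**, 89–113 (2004)
3. Blohm, P., Chen, F., Gionis, A., Neumann, S.: Discovering opinion intervals from conflicts in signed graphs. In: NeurIPS (2025)
4. Blohm, P., Chen, F., Gionis, A., Neumann, S.: On the Best Interval Approximation problem. Manuscript
5. Charikar, M., Makarychev, K., Makarychev, Y.: On the advantage over random for maximum acyclic subgraph. In: FOCS (2007)
6. Chvátal, V., Hammer, P.L.: Aggregation of inequalities in integer programming. Ann. Discrete Math. **1**, 145–162 (1977)
7. DeHaan, I., Lee, E.: A PTAS for constraint satisfaction problems on interval graphs and bounded rank-width graphs. arXiv:2611.16966 (2026)
8. Golumbic, M.C.: Trivially perfect graphs. Discrete Math. **24**, 105–107 (1978)
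9. Guruswami, V., Håstad, J., Manokaran, R., Raghavendra, P., Charikar, M.: Beating the random ordering is hard: every ordering CSP is approximation resistant. SIAM J. Comput. **40**(3), 878–914 (2011)
10. Makarychev, Y.: Approximation algorithms for satisfiable and nearly satisfiable ordering CSPs. arXiv:2603.30020 (2026)
11. Massart, P.: The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. Ann. Probab. **18**(3), 1269–1283 (1990)
12. Moore, J.T.: Amenability and Ramsey theory. Fund. Math. **220**, 263–280 (2013)
13. Motzkin, T.S., Straus, E.G.: Maxima for graphs and a new proof of a theorem of Turán. Canad. J. Math. **17**, 533–540 (1965)
14. Nešetřil, J., Prömel, H.J., Rödl, V., Voigt, B.: Canonizing ordering theorems for Hales Jewett structures. J. Combin. Theory Ser. A **40**, 394–408 (1985)
15. Ramsey, F.P.: On a problem of formal logic. Proc. London Math. Soc. **30**, 264–286 (1930)
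16. Ryll-Nardzewski, C.: On stationary sequences of random variables and the de Finetti's equivalence. Colloq. Math. **4**, 149–156 (1957)
17. Scheinerman, E.R., Zito, J.: On the size of hereditary classes of graphs. J. Combin. Theory Ser. B **61**, 16–39 (1994)

## A Omitted proofs from Section 3.1

*Proof (of Lemma 1).* Write $z=z_m$ and $\lambda=\lambda_m$. Let $P$ be the adjacency matrix of the $m$-vertex path minus $z$ times the identity. Then $y^\top Py=2T(y)-zS(y)$, and the eigenvalues of $P$ are $2\cos\frac{j\pi}{m+1}-z$ for $j\in[m]$. We have the identity
$$(4+3z)(S+2T)=(2+2z)(2S+3T)+(2T-zS).$$
By (1), part (b) follows once we find a probability vector $x$ with $x^\top Px=\lambda$ such that either $2S+3T=1$, or $\lambda=0$ and $2S+3T\ge1$.

*The case $m\le4$.* Here $z=2\cos\frac{\pi}{m+1}$, so $P$ is negative semidefinite and (a) holds. Let $x_i$ be proportional to $\sin\frac{i\pi}{m+1}$. Then $Px=0$, so $2T=zS$. Since $S\ge1/m$, we get $2S+3T\ge(2+\frac32z)/m\ge1$.

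*The case $m=5$.* Put $D=5z^2+8z-1$ and
$$x=\tfrac1D\big(z^2+z-1,\ z^2+2z,\ (z+1)^2,\ z^2+2z,\ z^2+z-1\big).$$
This is a probability vector. Every coordinate of $Px$ equals $(3z-z^3)/D=\lambda>0$. Moreover,
$$D^2S=5z^4+16z^3+12z^2+3,\qquad D^2T=4z^4+14z^3+12z^2 .$$
Hence $D^2(1-2S-3T)=3z^4+6z^3-6z^2-16z-5=0$.

*The case $m=6$.* Put $\theta=2\pi/7$ and $\tau=\sqrt{(4-3z)/(4+3z)}<0.19$, and let
$$x_i=\tfrac17(1-\cos i\theta+\tau\sin i\theta).$$
Then $x_0=x_7=0$. The entries $x_1,\dots,x_6$ sum to $1$, and they are positive because $1-\cos\theta>0.37$. Every coordinate of $Px$ equals $(2-z)/7=\lambda>0$. Summing over a full period gives
$$S=\frac{2+(1+\tau^2)}{14},\qquad T=\frac{4+z(1+\tau^2)}{28}.$$
Since $1+\tau^2=8/(4+3z)$, we obtain $2S+3T=1$.

It remains to prove (a) for $m\in\{5,6\}$. The second largest eigenvalue of $P$ is $1-\zeta<0$ for $m=5$, and $0$ for $m=6$. For a probability vector $y$, put $d=y-x$. As $Px$ is constant, $d^\top Px=0$. If $d^\top Pd>0$, then $P$ would be positive definite on the plane spanned by $x$ and $d$, which is impossible. Thus $y^\top Py=\lambda+d^\top Pd\le\lambda$. $\square$

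## B Omitted proofs from Section 3.2

We use the minimax theorem for finite zero-sum games and two further standard results.

- *Ramsey's theorem* [15]: for all $k,c,h$ there is an $N$ such that every $c$-colouring of $\binom{[N]}k$ is constant on the $k$-subsets of some $h$-element set.
- *The Dvoretzky–Kiefer–Wolfowitz inequality* [11]: the empirical distribution function of $K$ independent real samples deviates somewhere from the true one by more than $t$ with probability at most $2e^{-2Kt^2}$.

### B.1 Two Averaging Lemmas

The first lemma converts a good average into a good value on every quadruple of blocks.

**Lemma 2.** *For all $M\ge4$ and $\varepsilon>0$, there is an $N$ with the following property. For every finite family $\mathcal F$ of functions $\binom{[N]}4\to[0,1]$, there is a distribution $\pi$ on $\binom{[N]}4$ such that each $f\in\mathcal F$ admits nonempty blocks $X_1<\dots<X_M$ in $[N]$ with*
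$$\operatorname*{avg}_{X_i\times X_j\times X_k\times X_l}f\ \ge\ \mathbb E_\pi f-\varepsilon\qquad\text{for all } i<j<k<l .$$

*Proof.* Choose $b$ with $4M^5\sqrt{6/b}\le\varepsilon$. Let $N$ be the Ramsey number for 5-subsets, $(b+1)^4$ colours and a set of size $Mb$. Let $\operatorname{val}(f)$ be the maximum, over all choices of blocks, of the smallest of the averages above. By the minimax theorem, it suffices to show that every random $f\in\mathcal F$ satisfies
$$\min_U\mathbb E f(U)\le\mathbb E\operatorname{val}(f)+\varepsilon.\tag{2}$$

Colour each set $W=\{u_1<\dots<u_5\}$ by the four numbers
$$\mathbb E\big[f(W\setminus\{u_p\})\,f(W\setminus\{u_{p+1}\})\big],\qquad p\in[4],$$
rounded down to multiples of $1/b$. Split a monochromatic set of size $Mb$ into consecutive blocks of size $b$. For $Q\in\binom{[M]}4$, let $F_Q$ be the average of $f$ over the product of the blocks indexed by $Q$.

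Suppose that $Q'$ arises from $Q$ by replacing $i$ with $i+1\notin Q$. Fix one element in each of the three common blocks. For $a\in X_i\cup X_{i+1}$, let $g_a$ be the value of $f$ on these three elements and $a$. By the colouring, there is a $c\in[0,1]$ with $|\mathbb E[g_ag_{a'}]-c|\le1/b$ whenever $a\ne a'$. Put $\chi_a=1$ on $X_i$ and $\chi_a=-1$ on $X_{i+1}$. As these signs sum to zero,
$$\mathbb E\Big(\frac1b\sum_a\chi_ag_a\Big)^2=\frac1{b^2}\sum_{a,a'}\chi_a\chi_{a'}\big(\mathbb E[g_ag_{a'}]-c\big)\le\frac4b+\frac2b .$$
Averaging over the three fixed elements gives $\mathbb E|F_Q-F_{Q'}|\le\sqrt{6/b}$.

Every $Q$ is reached from $Q_0=\{1,2,3,4\}$ by at most $4M$ such replacements. Therefore
$$\mathbb E\operatorname{val}(f)\ge\mathbb E\min_QF_Q\ge\mathbb EF_{Q_0}-4M^5\sqrt{6/b}\ge\min_U\mathbb Ef(U)-\varepsilon ,$$
which is (2). $\square$

**Lemma 3.** *For every $\varepsilon>0$, there is a $K$ with the following property. Every finite nonempty family of intervals has a list of $K$ members, repetitions allowed, such that for each interval $J$, the fractions of the family and of the list that meet $J$ differ by at most $\varepsilon$.*

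*Proof.* An interval misses $J$ if it ends before $J$ starts or starts after $J$ ends, and these events are exclusive. It therefore suffices to approximate the distribution functions of the left and of the right endpoints within $\varepsilon/2$. A uniform sample does so with positive probability once $4e^{-K\varepsilon^2/2}<1$. $\square$

### B.2 Homogeneous Solutions

Fix $\mathcal C$ as in Proposition 2 and put $m=m(\mathcal C)$. Let
$$(z,\lambda)=\begin{cases}(\gamma,\,1-\gamma)&\text{if }\mathcal T\subseteq\mathcal C,\\ (z_m,\,\lambda_m)&\text{otherwise.}\end{cases}$$
In both cases $\rho^*=(2+2z+\lambda)/(4+3z)$, because $(3+\gamma)/(4+3\gamma)=\gamma$.

We also fix *witnesses* outside $\mathcal C$. The first is an interval graph. If $\mathcal T\not\subseteq\mathcal C$, we add a threshold graph, and if moreover $m<6$, we add an $(m+1)$-centre graph. Let $h\ge6$ be at least twice the number of vertices of each witness.

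A *pair* is a set $I=\{I_1<I_2\}$ of two reals. Pairs are *disjoint* if they have no common element. Disjoint pairs with $I_1<J_1$ are *separated* if $I_2<J_1$, *crossing* if $J_1<I_2<J_2$, and *nested* otherwise.

**Definition 1.** A *homogeneous system* on an $h$-element set $\Omega\subseteq\mathbb R$ assigns an interval $[L_s(I),R_s(I)]$ to every pair $I\subseteq\Omega$ and every *type* $s\in[K]$. We call the $2K$ maps $L_s,R_s$ *symbols*, and we require the following.

- **(H1)** For symbols $Z,Z'$ and disjoint pairs $I,J$, the values $Z(I)$ and $Z'(J)$ differ. Which is smaller depends only on $Z$, $Z'$ and the relative order of $I_1,I_2,J_1,J_2$.
- **(H2)** For pairwise disjoint pairs with arbitrary types, the intersection graph of the assigned intervals lies in $\mathcal C$.

By (H1), we may extend the comparisons, and hence adjacency, to disjoint pairs of arbitrary reals. As $h\ge6$, the comparisons are transitive on any three pairwise disjoint pairs. Property (H2) continues to hold for up to $h/2$ pairs.

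**Lemma 4 (Canonical form).** *In a homogeneous system, the symbols can be partitioned into linearly ordered zones, with a sign $\sigma\in\{1,-1\}$ for each zone and a coordinate $e(Z)\in\{1,2\}$ for each symbol, so that the following holds for disjoint $I,J$. Symbols in different zones compare as their zones do. For symbols in a common zone of sign $\sigma$,*
$$Z(I)<Z'(J)\iff\sigma I_{e(Z)}<\sigma J_{e(Z')}.$$

*Proof.* *One symbol.* Put $\sigma_Z=1$ if $Z(I)<Z(J)$ for crossing pairs with $I_1<J_1$, and $\sigma_Z=-1$ otherwise. Transitivity on $\{1,3\},\{2,5\},\{4,6\}$ shows that separated pairs compare in the same direction. For these two patterns, both coordinates order the pairs in the same way. For nested pairs, the coordinates give opposite orders, so exactly one of them predicts the outcome. Call it $e(Z)$, and call $I_{e(Z)}$ the *key* of $Z(I)$. Then $Z(I)<Z(J)$ exactly if $\sigma_ZI_{e(Z)}<\sigma_ZJ_{e(Z)}$.

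*Two symbols.* Suppose that $Z(I)<Z'(J)$, with keys $x$ and $y$. Let $I',J'$ be disjoint pairs whose keys $x',y'$ are in the same order as $x,y$. Without changing their pattern, we can move $I'$ and $J'$ so that they avoid $I\cup J$ and satisfy $\sigma_Zx'<\sigma_Zx$ and $\sigma_{Z'}y<\sigma_{Z'}y'$. To do so, place $x'$ near $x$ and $y'$ near $y$, and then insert the other two elements. Now
$$Z(I')<Z(I)<Z'(J)<Z'(J').$$
Hence the outcome depends only on the order of the keys. Either one of the two symbols is always below the other, or the outcome changes with this order. In the latter case, call the symbols *linked*.

Suppose that $Z(I)<Z'(J)$ holds exactly if $x<y$. If $\sigma_Z=-1$, moving $x$ above $y$ would decrease $Z(I)$ and so preserve the inequality, a contradiction. Thus $\sigma_Z=1$, and likewise $\sigma_{Z'}=1$. Symmetrically, if the inequality holds exactly if $x>y$, then both signs are $-1$.

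So linked symbols have a common sign and compare as the lemma states. Linkage is reflexive and symmetric. It is transitive, since a key of the middle symbol can be inserted between two given keys. The relation "always below" is a strict partial order whose incomparability relation is linkage. It therefore orders the linkage classes linearly, and we take these classes as zones. $\square$

For types $s,t$, there are two ways to give them to two crossing pairs. Let $o(s,t)$ be the fraction of these two ways that yield adjacent vertices. Define $d(s,t)$ in the same way for separated pairs, and let $A$ be the symmetric matrix
$$A(s,t)=(2+z)\,o(s,t)-(2+2z)\,d(s,t).$$

**Lemma 5.** *In a homogeneous system, $y^\top Ay\le\lambda$ for every probability vector $y\in\mathbb R^K$.*

*Proof.* *Step 1: the possible types.* Let $\alpha_s$ and $\beta_s$ be the zones of $L_s$ and $R_s$. A pair $I$ of type $s$ and a disjoint pair $J$ of type $t$ are adjacent exactly if
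$$L_s(I)<R_t(J)\quad\text{and}\quad L_t(J)<R_s(I).\tag{3}$$
The two inequalities cannot both fail. Taking $t=s$ shows that $\alpha_s\le\beta_s$.

Suppose that $\alpha_s=\beta_s$ and $e(L_s)\ne e(R_s)$. For $t=s$, condition (3) then reads either "$I_2<J_1$ and $J_2<I_1$" or "$I_1<J_2$ and $J_1<I_2$". The first is impossible, since both parts fail for crossing pairs. The second says that $[I_1,I_2]$ meets $[J_1,J_2]$. By (H2), $\mathcal C$ would then contain the interval witness, a contradiction.

Hence each type is either *long*, meaning $\alpha_s<\beta_s$, or *short*, meaning $\alpha_s=\beta_s$ and $e(L_s)=e(R_s)$.

*Step 2: the entries of $A$.* Two types $s,t$, possibly equal, are related in one of three ways.

- They are *apart* if $\beta_s<\alpha_t$, or $\beta_t<\alpha_s$, or both are short. Then (3) never holds, and $A(s,t)=0$.
- They *overlap* if $\alpha_s<\beta_t$ and $\alpha_t<\beta_s$. Then (3) always holds, and $A(s,t)=-z$.
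- Otherwise they *touch*. Up to exchanging them, $\beta_s=\alpha_t$ and $\alpha_s<\beta_t$. With $\sigma$ the sign of the shared zone, (3) becomes $\sigma J_{e(L_t)}<\sigma I_{e(R_s)}$.

In particular, $A(s,s)$ is $-z$ for long types and $0$ for short types. A touch has $d=1/2$ and is of one of three kinds.

| Kind | Adjacency condition | $o$ | $A(s,t)$ |
|---|---|---|---|
| good | $J_1<I_2$ (if $\sigma=1$), or $I_1<J_2$ (if $\sigma=-1$) | $1$ | $1$ |
| neutral | compares equal coordinates | $1/2$ | $-z/2$ |
| reversed | $J_2<I_1$ (if $\sigma=1$), or $I_2<J_1$ (if $\sigma=-1$) | $0$ | $-1-z$ |

*Step 3: symmetrisation.* Let $\mu$ be the maximum of $y^\top Ay$ over probability vectors, and assume that $\mu>\lambda\ge0$. Choose a maximiser $y$ whose support $\Sigma$ is as small as possible. Stationarity gives $(Ay)_s=\mu$ for all $s\in\Sigma$. Moreover,
$$q^\top Aq<0\quad\text{for every nonzero $q$ supported on $\Sigma$ with }\textstyle\sum_s q_s=0.\tag{4}$$
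Otherwise, we could move $y$ along $q$ until a coordinate vanishes, without decreasing the value.

In particular, $2A(s,t)>A(s,s)+A(t,t)$ for distinct $s,t\in\Sigma$. By Step 2, this has three consequences.

- $\Sigma$ contains at most one short type.
- A short and a long type in $\Sigma$ are apart or have a good touch.
- No two long types in $\Sigma$ overlap. They are therefore linearly ordered by their zones, and non-consecutive ones are apart.

*Step 4: $\Sigma$ contains a short type $p$.* As $(Ay)_p=\mu>0$, the type $p$ has a good touch with a long type $s\in\Sigma$.

Pairs of type $s$ form a clique, and pairs of type $p$ form an independent set. Adjacency between the two sets is decided by comparing keys. Given a threshold graph, assign type $s$ to its dominating vertices and type $p$ to its isolated vertices. Choose keys that are monotone along its construction order, in the direction that joins each type-$s$ vertex exactly to the earlier type-$p$ vertices. By (H2), $\mathcal C$ contains every threshold graph on at most $h/2$ vertices. By the choice of witnesses, $\mathcal T\subseteq\mathcal C$, and so $z=\gamma$.

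At most one long type of $\Sigma$ ends in the zone of $p$, and at most one starts there. Good touches with these two would require different values of $e(L_p)=e(R_p)$. Hence $s$ is unique, and $\mu=(Ay)_p=y_s$. All entries of $A$ are at most $1$, so
$$\mu=(Ay)_s\le-zy_s+(1-y_s)=1-(1+z)\mu .$$
Thus $\mu\le1/(2+\gamma)=1-\gamma=\lambda$, a contradiction.

*Step 5: all types in $\Sigma$ are long.* The good touches partition $\Sigma$ into paths, and all other off-diagonal entries are nonpositive. Writing $y_\Pi$ for the restriction of $y$ to a path $\Pi$, we get
$$\mu\le\sum_\Pi\big(2T(y_\Pi)-zS(y_\Pi)\big).\tag{5}$$

If $\mathcal T\subseteq\mathcal C$, we use $T\le S$. Since a union of paths is bipartite, we also have $\sum_\Pi T(y_\Pi)\le1/4$. Hence $\mu\le(2-\gamma)/4<1-\gamma$, a contradiction.

Now let $\mathcal T\not\subseteq\mathcal C$. We claim that every path has at most $m$ types.

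If $m=6$, consider six consecutive types of a path. The corresponding submatrix of $A$ is the matrix $P$ of Appendix A. The vector $(\sin\frac{2\pi i}7)_{i\in[6]}$ lies in its kernel and sums to zero, which contradicts (4).

If $m<6$, suppose that $s_1,\dots,s_{m+1}$ are consecutive types of a path, listed in zone order. Let $\sigma_i$ be the sign of the zone shared by $s_i$ and $s_{i+1}$. Define integers by $a_1=0$ and $a_{i+1}=a_i+\sigma_i$. Take a representation of the $(m+1)$-centre witness, and increase its radii slightly so that they are distinct and no two sum to $1$. Give each vertex $v$ the type $s_{c_v}$ and the pair $\{a_{c_v}-w_v,\ a_{c_v}+w_v\}$. These pairs are pairwise disjoint.

Vertices with equal centres are adjacent. Vertices whose centres differ by at least $2$ are not. For consecutive centres, the condition of a good touch is $w_u+w_v>1$, for either sign. So (H2) puts the witness in $\mathcal C$, a contradiction. This proves the claim.

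Pad each $y_\Pi$ with zeros and apply Lemma 1(a). Then (5) gives $\mu\le\lambda\sum_\Pi\|y_\Pi\|_1^2\le\lambda$, the final contradiction. $\square$

### B.3 Constructing the Instance

*Proof (of Proposition 2).* It suffices to obtain the bound with $4\varepsilon$ in place of $\varepsilon$. We choose the parameters in this order:

1. $K$ from Lemma 3;
2. $M$, the Ramsey number for 4-subsets, $2^{12K^2}$ colours and a set of size $h$;
3. $N$ from Lemma 2, applied to $M$ and $\varepsilon$.

Let $V_0=\binom{[N]}2$. For a graph $H\in\mathcal C$ on $V_0$, with adjacency $\sim$, and for $U=\{a<b<c<d\}$, put
$$f_H(U)=\frac{(2+z)\,\mathbb 1(ac\sim bd)+(2+2z)\,\mathbb 1(ab\not\sim cd)}{4+3z}.$$
Let $\pi$ be the distribution that Lemma 2 gives for this finite family of functions.

*A weighted instance.* For each such $U$, join $ac$ and $bd$ by a positive edge of weight $\pi(U)\frac{2+z}{4+3z}$. Join $ab$ and $cd$ by a negative edge of weight $\pi(U)\frac{2+2z}{4+3z}$. This defines a simple signed graph $G_0$ of total weight $1$. Assigning $[a,b]$ to the vertex $ab$ satisfies every edge, while $H$ satisfies weight $\mathbb E_\pi f_H$.

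Fix $H\in\mathcal C$ and a representation of it with distinct endpoints. Take blocks $X_1<\dots<X_M$ for $f_H$ from Lemma 2. For each pair $I=\{i<j\}\subseteq[M]$, apply Lemma 3 to the intervals of the vertices in $X_i\times X_j$. Call the resulting list $[L_s(I),R_s(I)]$, $s\in[K]$. Replacing two families by their lists, one after the other, changes the fraction of intersecting pairs between them by at most $2\varepsilon$.

Colour each 4-subset of $[M]$ by all comparisons $Z(I)<Z'(J)$ over its three splits into two pairs. A monochromatic set $\Omega$ of size $h$ satisfies (H1). It also satisfies (H2), because disjoint pairs yield distinct vertices of $H$ and $\mathcal C$ is hereditary.

Let $y$ be uniform on $[K]$, and fix any four elements of $\Omega$. The average of $f_H$ over their blocks is at least $\mathbb E_\pi f_H-\varepsilon$. After passing to the lists, this average becomes $(2+2z+y^\top Ay)/(4+3z)$. Lemma 5 now gives
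$$\mathbb E_\pi f_H\le\frac{2+2z+\lambda}{4+3z}+3\varepsilon=\rho^*+3\varepsilon .$$

*Removing the weights.* Change the weights by at most $\varepsilon$ in total so that they become positive rationals $\omega_e$ with sum $1$. Every graph in $\mathcal C$ then satisfies weight at most $\rho^*+4\varepsilon$. Choose positive integers $q_e$ with $1/q_e$ proportional to $\omega_e$. For an arbitrary $t\ge1$, let $Y=[t]\times\prod_e[q_e]$.

The graph $G$ has vertex set $V_0\times Y$. For every edge $e=uv$ of $G_0$, we join $(u,\xi)$ and $(v,\xi')$, with the sign of $e$, whenever $\xi_e=\xi'_e$. Thus $e$ gives rise to $|Y|^2/q_e$ edges, which is an $\omega_e$-fraction of all edges. The ratio $|E|/n^2$ is positive and independent of $t$. Giving all copies of $ab$ the interval $[a,b]$ shows that $\mathsf{OPT}(G)=|E|$.

Finally, let $H'\in\mathcal C$ be a graph on $V_0\times Y$. We select one random copy of each $v\in V_0$ as follows. For each edge $e$, draw a uniform value in $[q_e]$ and use it as the $e$-coordinate at both ends of $e$. Draw all other coordinates independently and uniformly.

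Since $G_0$ is simple, the copies selected at the ends of $e$ form a uniformly random edge among those arising from $e$. The selected copies induce a graph in $\mathcal C$, and the expected weight that it satisfies is $\mathsf{agree}(G,H')/|E|$. This quantity is therefore at most $\rho^*+4\varepsilon$. $\square$

## C Omitted proofs from Section 4

Let $\Phi(k)=k(2+\log_2k)$ for $k\ge1$, and let $\Phi(0)=0$. The function $\Phi$ is increasing and superadditive, and $\Phi(k+1)\ge\Phi(k)+2$.

**Lemma 6.** *If a run on a signed graph with $n\ge1$ vertices has total cost $\kappa$, then some nested graph violates at most $\kappa+\Phi(n-1)$ edges.*

*Proof.* We use induction on the run, treating isolated vertices as subproblems of cost zero. The claim is clear for edgeless graphs. Otherwise, consider the first step and take the nested graphs given by induction for its subproblems.

For a split into components, or for rule (ii), take their disjoint union. For rule (i) or a paid removal, also add the removed vertex as a dominating or an isolated vertex, whichever is better. The additional violations equal the cost of the step, and superadditivity gives the bound.

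For rule (iv), the disjoint union violates at most two further edges. There are at least two subproblems, so their sizes $n_i$ satisfy $\sum_i(n_i-1)\le n-2$. The bound follows from $\Phi(n-2)+2\le\Phi(n-1)$.

For rule (iii) at a vertex $v$, let $k_1\ge k_2\ge\cdots$ be the sizes of the components of $G-v$. The subproblems have $k_i+1$ vertices, and $\sum_ik_i=n-1$. Delete $v$ from all nested graphs but the first, and take the disjoint union. This violates at most $\sum_{i\ge2}k_i$ further edges. As $k_i\le(n-1)/2$ for $i\ge2$,
$$\Phi(n-1)-\sum_i\Phi(k_i)=\sum_ik_i\log_2\frac{n-1}{k_i}\ge\sum_{i\ge2}k_i .\qquad\square$$

*Proof (of Theorem 2).* By Proposition 1, some threshold graph $H$ satisfies $\mathsf{agree}(G,H)\ge\gamma\,\mathsf{OPT}(G)$. Apply rules (i)–(iv) in any manner. Whenever a paid removal is made, remove the vertex $v$ of the current subproblem that comes last in the construction order of $H$.

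In $H$, the vertex $v$ is adjacent to all or to none of the other vertices of this subproblem. So $H$ violates at least $\min\{\deg^+(v),\deg^-(v)\}$ of the edges deleted in this step. Each edge is deleted once, so the run has value at least $\mathsf{agree}(G,H)$.

Conversely, Lemma 6 gives $\mathsf{PR}(G)\le\mathsf{OPT}_{\mathcal N}(G)+\Phi(n-1)$. Apply Proposition 2 to $\mathcal N$ with $\varepsilon/2$, and take $n$ so large that $\Phi(n-1)\le\varepsilon\delta n^2/2$. Then $\mathsf{OPT}(G)=|E|$ and $\mathsf{PR}(G)\le(\gamma+\varepsilon)|E|$. $\square$
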